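\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{The Rolled Graphs of Stationary Time Series and the Limits of the Time-Aware PC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Time-Aware PC algorithm fits a directed acyclic graph (DAG) to a window of a time series and rolls it into a graph on the variables, which may contain feedback. Its consistency theorem assumes that the series is stationary and that the window is faithful to a DAG. We determine which rolled graphs these assumptions allow when the DAG respects time and a fixed order of the variables. A directed graph occurs if and only if its cycles are all met by a linearly ordered set of nodes in which any two nodes with a common ancestor are joined by a forward edge. Necessity requires no mixing, Markov or distributional assumption, and a Gaussian vector autoregression attains each such graph at every window length of at least two. Recognizing these graphs is NP-complete. We also find all possible limits of the algorithm in which every variable has a self-loop. If the self-loops act at lag one, the limit equals that of the ordinary PC algorithm, apart from the self-loops themselves.
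\end{abstract}

\section{Introduction}

Constraint-based methods learn causal structure from conditional independence. The PC algorithm, for example, recovers the completed partially directed acyclic graph (CPDAG) of any distribution that is faithful to a directed acyclic graph (DAG) \cite{sgs}. A DAG cannot express feedback, but for time series this difficulty can be avoided by using one node for each variable at each time.

The Time-Aware PC (TPC) algorithm of Biswas and Shlizerman \cite{bs} takes this route. It runs PC on windows of $\tau$ consecutive observations and then \emph{rolls} the result by deleting the time labels. Biswas and Mukherjee \cite{bm} prove its consistency for stationary mixing series whose window is faithful to a DAG. Every directed graph can be obtained by rolling some DAG, so this theorem appears to cover arbitrary networks. Stationarity, however, forces the beginning and the end of the window to have the same law. This raises the question of which networks remain possible.

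The effect of the unobserved past has been studied from several directions. It creates spurious edges in the first slices of a fitted graph \cite{ed}, and it entangles the variables of a dynamic Bayesian network \cite{bk}. Gerhardus \cite{gerhardus} characterizes the ancestral graphs obtained by marginalizing a time-invariant DAG to a window, and these marginals are computed in \cite{gwfnr}. Conditional independence within a single time slice is treated in \cite{nr,boege,drazkowski}, and latent variable models that are equivalent to a DAG in \cite{evans}. These works start from a graph that generates the data. The hypothesis of \cite{bm} concerns only the law of one window, and to our knowledge the rolled graphs that it permits have not been determined.

In this paper we characterize these graphs (Theorem \ref{thm:main}). The class does not depend on $\tau\ge2$, and it is the same for Gaussian vector autoregressive (VAR) processes as for all stationary series. For a strongly connected network, the condition is that all feedback passes through one transitively ordered clique. We then turn to the graph that TPC estimates, which is rolled from the CPDAG. When every variable has a self-loop, this graph is determined by its skeleton, and with self-loops at lag one it coincides, up to the loops, with the output of PC on single time points (Theorem \ref{thm:loops}). The next section states the conditions used throughout.

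\section{Causal Structure of a Time Window}

Let $V=\{1,\ldots,p\}$, let $\bm X_t=(X_{t1},\ldots,X_{tp})$ be strictly stationary, and fix $\tau\ge2$. For a node $a=(v,t)\in V\times\mathbb Z$ we write $t(a)=t$, $X_a=X_{tv}$ and $a+k=(v,t+k)$, and we call $v$ the variable of $a$. The nodes with a given time form a \emph{slice}. An edge is \emph{contemporaneous} if it lies within a slice and \emph{lagged} otherwise. Every node is its own ancestor and descendant, and a self-loop counts as a directed cycle.

A distribution is \emph{faithful} to a DAG if its conditional independences are exactly the d-separations of the DAG. We use two standard facts \cite{sgs,vp}. Two nodes of a DAG are non-adjacent if and only if some set of other nodes d-separates them. Two DAGs are Markov equivalent if and only if they share their skeleton and v-structures.

\begin{definition}[Rolled graphs \cite{bs,bm}]
Let $G$ be a DAG on $V\times\{1,\ldots,\tau\}$. Its \emph{Rolled Graph} has node set $V$, and has the edge $u\to v$ if $(u,s)\to(v,t)$ in $G$ for some $s\le t$. Its \emph{Rolled Markov Graph} $M$ is the union of the Rolled Graphs of all DAGs Markov equivalent to $G$.
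\end{definition}

Equivalently, $M$ is rolled from the CPDAG of $G$, with undirected edges read in both directions \cite[Lemma 6.1]{bm}.

\subsection{Conditions on the Window}

We consider the following conditions.
\begin{enumerate}
\item[(B.1)] $(\bm X_1,\ldots,\bm X_\tau)$ is faithful to $G$.
\item[(T.1)] Every lagged edge of $G$ points forward in time.
\item[(T.2)] There is a linear order on $V$ such that every contemporaneous edge $(u,t)\to(v,t)$ of $G$ has $u<v$.
\end{enumerate}
Condition (B.1) is the hypothesis of \cite[Theorem 6.1]{bm}. Under it, TPC converges to $M$ whenever its tests are consistent. Condition (T.1) is part of the causal model in \cite{bs}. Condition (T.2) ensures that a cycle in the Rolled Graph represents feedback over time, and not orientations chosen differently in different slices. It places no further restriction on the series, by the following lemma, which is proved in Appendix \ref{app:order}.

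\begin{lemma}\label{lem:order}
If $G$ satisfies (B.1) and (T.1), then some Markov equivalent DAG satisfies (B.1), (T.1) and (T.2).
\end{lemma}

\subsection{Consequences of Stationarity}

Assume (B.1) and (T.1). The first $k$ slices form an ancestral set, so $(\bm X_1,\ldots,\bm X_k)$ is faithful to the subgraph $G_k$ that they induce. We regard $G_1$ as a DAG on $V$, and define two relations.
\begin{itemize}
\item For $u,v\in V$, write $u\bowtie v$ if $u=v$ or $X_{tu}$ and $X_{tv}$ are dependent. Equivalently, $u$ and $v$ have a common ancestor in $G_1$.
\item For $a,b\in V\times\mathbb Z$, write $a\approx b$ if $a+k$ and $b+k$ are adjacent in $G$ for some $k\in\mathbb Z$.
\end{itemize}

\begin{lemma}\label{lem:fill}
Assume (B.1) and (T.1).
\begin{enumerate}
\item[(a)] If $a\approx b$ and $\min\{t(a),t(b)\}=1$, then $a$ and $b$ are adjacent in $G$.
\item[(b)] Let $u\bowtie u'$, and let $b\ne b'$ be nodes with times greater than $t$. If $(u,t)\approx b$ and $(u',t)\approx b'$, then $b\approx b'$.
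\end{enumerate}
\end{lemma}

\begin{proof}
Let $c,c'$ be non-adjacent nodes of $G_{\tau-1}$. Then $X_c\ind X_{c'}\mid X_K$ for some set $K$ of nodes of $G_{\tau-1}$. By stationarity and (B.1),
\begin{equation}\label{eq:shift}
c+1\text{ and }c'+1\text{ are d-separated in $G$ by a set that avoids the first slice.}
\end{equation}
In particular, $c+1$ and $c'+1$ are non-adjacent. Thus an adjacency persists when it is moved backward within the window, which gives (a).

For (b), we may take $t=1$. By (a) and (T.1), $G$ contains $(u,1)\to b$ and $(u',1)\to b'$. Since $u$ and $u'$ have a common ancestor in $G_1$, there is a path from $b$ to $b'$ that has no colliders and whose inner nodes all lie in the first slice. No set avoiding that slice blocks this path. By \eqref{eq:shift}, $b-1$ and $b'-1$ are adjacent.
\end{proof}

Part (a) corresponds to the past-repeating adjacencies of \cite{gerhardus}. Part (b) is an analogue of fill-in under vertex elimination \cite{rtl}. Because the shifted window has the same law, the fill-in edges must already be present in $G$.

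\section{Characterization of Rolled Graphs}

\begin{definition}[Feedback core]
Let $R$ be a directed graph on $V$, with self-loops and reciprocal edges allowed. A \emph{feedback core} of $R$ is a set $C\subseteq V$, possibly empty, with a linear order $<$ such that:
\begin{enumerate}
\item[(C.1)] every directed cycle of $R$ contains a node of $C$;
\item[(C.2)] if $u<v$ in $C$ have a common ancestor in $R$, then $u\to v$ is an edge of $R$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\tau\ge2$. For a directed graph $R$ on $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] $R$ is the Rolled Graph of a DAG that satisfies (B.1), (T.1) and (T.2) for some strictly stationary series.
\item[(ii)] $R$ has a feedback core.
\item[(iii)] Statement (i) holds for a non-degenerate stable Gaussian VAR process.
\end{enumerate}
\end{theorem}

We call such graphs \emph{attainable}. A process as in (iii) is $\rho$-mixing at a geometric rate \cite{pt,kr}, so it also satisfies the mixing conditions (A.1)--(A.3) of \cite{bm}. Clearly (iii) implies (i). The next two subsections prove the remaining implications.

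\subsection{Necessity: The General Stationary Regime}

Assume (i). Let $G^+$ be the graph on $V\times\mathbb Z$ formed by all time shifts of the edges of $G$, so that its adjacency relation is $\approx$. Order its nodes lexicographically, first by time and then by the order in (T.2). Every edge increases this order, and hence $G^+$ is acyclic. By Lemma \ref{lem:fill}(a) and (T.2), every slice of $G^+$ is a copy of $G_1$. A directed walk in $R$ lifts to a directed path in $G^+$, and we may prescribe either its initial or its final time.

For a node $z$ and an integer $n>t(z)$, define the \emph{front}
\[
F_n(z)=\{b:\ t(b)\ge n,\ \text{and $a\to b$ in $G^+$ for some descendant $a$ of $z$ with $t(a)<n$}\}.
\]
Fronts resemble the interfaces used for inference in dynamic Bayesian networks \cite{murphy}.

\begin{lemma}\label{lem:front}
Every front is a clique of $G^+$.
\end{lemma}

\begin{proof}
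Suppose first that $n=t(z)+1$. The nodes $a$ in the definition are then descendants of $z$ within one slice, so their variables are pairwise related by $\bowtie$. Lemma \ref{lem:fill}(b) gives the claim.

Now suppose that $F_n(z)$ is a clique. Any directed path from $z$ to a node at time $n$ contains a node of $F_n(z)$ at time $n$. If $F_n(z)$ has no such node, it follows that $F_{n+1}(z)=F_n(z)$. Otherwise, let $m$ be the least node of $F_n(z)$. Then $t(m)=n$, and $m$ is a parent of every other node of $F_n(z)$.

Take $b\in F_{n+1}(z)$, with a parent $a$ as in the definition. If $t(a)<n$, then $b\in F_n(z)$, so $m\to b$. If $t(a)=n$, then $a$ is a descendant of $m$. Hence $F_{n+1}(z)\subseteq F_{n+1}(m)$, which is a clique by the first case.
\end{proof}

A single front handles the cycles downstream of one node. To treat all nodes together, we must choose compatible phases for the periodic parts of the network. Choose $q\ge1$ such that
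\begin{equation}\label{eq:period}
(v,t)\text{ is an ancestor of }(v,t+q)\text{ in $G^+$ whenever $v$ lies on a directed cycle of $R$.}
\end{equation}
This is possible because every directed cycle lifts to a path of positive total lag, and we can take a common multiple of these lags.

Let $Q$ be the finite graph obtained from $G^+$ by reducing times modulo $q$, with projection $\pi$. A \emph{strand} is a strongly connected component of $Q$ that contains an edge. Every variable that appears in a strand lies on a directed cycle of $R$. Write $S\preceq S'$ if $S'$ is reachable from $S$. This is a partial order on strands, and it is preserved by the shifts $S\mapsto S+k$. For a strand $S$, put
\[
C_S=\{b:\ a\to b\text{ in $G^+$ for some $a$ with }t(a)<0\le t(b)\text{ and }\pi(a),\pi(b)\in S\}.
\]
Only finitely many edges $a\to b$ qualify, since lags are less than $\tau$.

\begin{lemma}\label{lem:strands}
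\begin{enumerate}
\item[(a)] Every closed directed walk of positive length in $S$ meets $\pi(C_S)$. In particular, $C_S\neq\emptyset$.
\item[(b)] If strands $S$ and $S'$, possibly equal, are reachable from a common node of $Q$, then $C_S\cup C_{S'}$ is a clique of $G^+$, and $S$ and $S'$ are comparable.
\item[(c)] There is a family $\mathcal S$ that contains exactly one strand from each shift orbit and is closed upward: if $S\in\mathcal S$ and $S\preceq S'$, then $S'\in\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Repeat the walk indefinitely in both directions and lift it to $G^+$. Since $G^+$ is acyclic and its slices are finite, the times on the lift run from $-\infty$ to $\infty$. Its first node at a non-negative time belongs to $C_S$.

(b) Let the common node be $\pi(z)$, and let $a$ be one of the finitely many tails in the definitions of $C_S$ and $C_{S'}$. Lifting a path from $\pi(z)$ to $\pi(a)$ shows that $a$ descends from $z+k_aq$ for some integer $k_a$. For $k\le k_a$, the node $z+kq$ is an ancestor of $a-(k_a-k)q$, which is an ancestor of $a$ by \eqref{eq:period}. Hence $C_S\cup C_{S'}\subseteq F_0(z+kq)$ for all sufficiently negative $k$, and Lemma \ref{lem:front} applies. Both sets are non-empty, so $S$ and $S'$ are equal or are joined by an edge.

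(c) Take a maximal upward closed family $\mathcal S$ with at most one strand from each orbit. Suppose that it misses an orbit, and let $S$ be $\preceq$-maximal among all strands in missed orbits. If no strand lies strictly above $S$, we can add $S$ to $\mathcal S$. Otherwise, by (b), the strands strictly above $S$ form a chain. Let $S'$ be its least element. By the choice of $S$, we have $S'+k\in\mathcal S$ for some $k$. Then $\mathcal S$ contains every strand strictly above $S+k$, and we can add $S+k$. Both cases contradict maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(ii)]
Let $C$ be the set of variables that appear in $\bigcup_{S\in\mathcal S}C_S$. For each $v\in C$, fix a node $b(v)$ of this union with variable $v$. Order $C$ by the lexicographic order of the nodes $b(v)$.

A directed cycle of $R$, traversed $q$ times with the same lags, lifts to a closed walk in $Q$. After a shift, this walk lies in a strand of $\mathcal S$. Lemma \ref{lem:strands}(a) gives (C.1).

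For (C.2), let $u<v$ in $C$ have a common ancestor in $R$, and let $b(u)\in C_S$ and $b(v)\in C_{S'}$ with $S,S'\in\mathcal S$. Lifting the two paths from this ancestor shows that $b(u)$ and $b(v)+k$ have a common ancestor in $G^+$ for some $k$. By Lemma \ref{lem:strands}(b), the strands $S$ and $S'+k$ are comparable. If $S\preceq S'+k$, then $S'+k\in\mathcal S$, so $S'+k=S'$. If $S'+k\preceq S$, then $S'\preceq S-k$, so $S-k\in\mathcal S$ and $S-k=S$. In both cases $S$ and $S'$ are comparable, and thus reachable from a common node. Lemma \ref{lem:strands}(b) now shows that $b(u)$ and $b(v)$ are adjacent. The edge between them increases the lexicographic order, so $u\to v$ in $R$.
\end{proof}

\subsection{Sufficiency: The Gaussian Regime}

Let $G$ be a DAG on two slices that satisfies (T.1), and consider its linear Gaussian structural equation model. Let $\eta_i$ collect the contemporaneous coefficients and error variances of slice $i$, and let $\phi$ collect the lagged coefficients. Stationarity will tie $\eta_1$ to $\eta_2$, so the usual result on generic faithfulness does not apply directly. We use the following refinement, which is proved in Appendix \ref{app:gauss}.

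\begin{lemma}\label{lem:gauss}
Let $a$ and $b$ be d-connected given $K$ in $G$, and expand $\operatorname{cov}(X_a,X_b\mid X_K)$ in powers of $\phi$. Among the non-zero terms of least total degree, there is a monomial whose coefficient has the form $g_1(\eta_1)g_2(\eta_2)$, where $g_1$ and $g_2$ are non-zero rational functions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, (ii)$\Rightarrow$(iii)]
Let $C$ be a feedback core. Extend its order to $V$ by placing $V\setminus C$ after $C$ in a topological order, which exists by (C.1). Put
\[
E_0=\{u\to v\text{ in }R:\ u<v\},\qquad E_1=\{u\to v\text{ in }R:\ v\in C\}.
\]
Every edge into $V\setminus C$ lies in $E_0$, so $E_0\cup E_1$ is the edge set of $R$. With independent errors $\epsilon_{tv}\sim N(0,\omega_v)$, consider
\begin{equation}\label{eq:var}
X_{tv}=\sum_{u\to v\in E_0}\theta_{uv}X_{tu}+\sum_{u\to v\in E_1}\phi_{uv}X_{t-1,u}+\epsilon_{tv}.
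\end{equation}
Write $\eta=(\theta,\omega)$, and restrict the parameters to a small ball around $\theta=0$, $\omega=\bm1$, $\phi=0$. Then \eqref{eq:var} defines a stable stationary process. Let $G$ have the edges $E_0$ within each of two slices and the edges $E_1$ between them. It satisfies (T.1) and (T.2), and its Rolled Graph is $R$.

We first show that $\bm X_t$ has the directed Markov property for $(V,E_0)$. It suffices that each $X_{tv}$ be independent of its other predecessors given its $E_0$-parents. For $v\notin C$, this follows from \eqref{eq:var}, which then has no lagged term. For $v\in C$, a predecessor $w$ that is not a parent lies in $C$, so by (C.2) it shares no ancestor with $v$ in $R$. Each coordinate series is a function of the error series of its ancestors in $R$. The variables $X_{tw}$ for all such $w$ are therefore jointly independent of the vector formed by $X_{tv}$ and its parents, as required.

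Together with \eqref{eq:var} at time $2$, this shows that $(\bm X_1,\bm X_2)$ follows the Gaussian model of $G$, with lagged coefficients $\phi$ and with $\eta_2=\eta$. The parameter $\eta_1$ is obtained by regression from the stationary covariance matrix. It is analytic in $(\eta,\phi)$ and equals $\eta$ at $\phi=0$.

Let $a$ and $b$ be d-connected given $K$. Substitute $\eta_2=\eta$ and $\eta_1=\eta+O(\|\phi\|)$ in Lemma \ref{lem:gauss}. The $O(\|\phi\|)$ correction contributes only terms of higher degree, so the monomial of the lemma has coefficient $g_1(\eta)g_2(\eta)\not\equiv0$. The conditional covariance is thus a non-zero analytic function on the ball, and its zeros form a null set. There are finitely many triples $(a,b,K)$, so almost every parameter in the ball gives (B.1). This proves (iii) for $\tau=2$.

For $\tau>2$, replace the lag $1$ in \eqref{eq:var} by $\tau-1$, which interleaves $\tau-1$ independent copies of the process. The vectors $(\bm X_1,\bm X_\tau),\bm X_2,\ldots,\bm X_{\tau-1}$ are then independent. The first is faithful to the two-slice graph above, and each of the others to $(V,E_0)$. The window is faithful to the disjoint union of these graphs, whose Rolled Graph is again $R$.
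\end{proof}

\begin{remark}
Almost sure faithfulness of Gaussian VAR processes is considered in \cite{gp}. We give a separate argument for two slices because tied parameters can force extra independences in longer windows. For example, the scalar Gaussian process $X_t=\alpha X_{t-1}+\beta X_{t-3}+\epsilon_t$ satisfies $X_4\ind X_2\mid(X_1,X_3)$. By time reversibility, it also satisfies $X_1\ind X_3\mid(X_2,X_4)$ for all stable $(\alpha,\beta)$, despite the collider $X_1\to X_4\leftarrow X_3$.
\end{remark}

\subsection{Recurrent Networks, Counting and Complexity}

If one node is an ancestor of all the others, (C.2) applies to every pair in $C$. This gives the following form of the theorem.

\begin{corollary}\label{cor:rooted}
Suppose that some node of $R$ is an ancestor of every node, as holds when $R$ is strongly connected. Then $R$ is attainable if and only if there are nodes $c_1,\ldots,c_k$, $k\ge0$, with $c_i\to c_j$ for all $i<j$, whose deletion leaves no directed cycle.
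\end{corollary}

\begin{corollary}
Of the $2^{p^2}$ directed graphs on $V$, the number that are attainable is $2^{3p^2/4+O(p\log p)}$.
\end{corollary}

\begin{proof}
There are at most $(p+1)!$ choices of $C$ together with an order on $V$ as in the preceding proof. For $u\in C$, let $O(u)=\{v\in C:u<v,\ u\to v\}$. If $v=\min O(u)$, then (C.2) gives $O(u)=\{v\}\cup O(v)$. The forward edges within $C$ are therefore determined by the partial map $u\mapsto\min O(u)$, for which there are at most $p^p$ choices.

The other possible edges are one for each pair within $C$, one for each pair within $V\setminus C$, two for each mixed pair, and the self-loops in $C$. Their number is
\[
\binom p2+|C|(p-|C|)+|C|\le \frac{3p^2}{4}+p.
\]
For the lower bound, take $|C|=\lfloor p/2\rfloor$ and include all forward edges within $C$. Then $C$ is a feedback core for every choice of the other edges just listed.
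\end{proof}

\begin{corollary}
Deciding whether a directed graph is attainable is NP-complete, even for graphs without self-loops or reciprocal edges.
\end{corollary}

\begin{proof}
A feedback core can be verified in polynomial time. For hardness, we adapt the reduction from satisfiability to the clique problem \cite{karp}. Given a formula with three literals per clause, place a directed triangle on the three literal occurrences of each clause. For $i<j$, draw an edge from each occurrence in clause $i$ to each occurrence in clause $j$, unless the two literals are complementary. Finally, add a node with an edge to every other node.

The only directed cycles are the triangles. A set as in Corollary \ref{cor:rooted} contains a literal from each clause, with no complementary pair across clauses, so it yields a satisfying assignment. Conversely, one true literal from each clause, listed in clause order, forms such a set.
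\end{proof}

\section{The Time-Aware PC Algorithm}

We now consider the Rolled Markov Graph $M$, which is the target of TPC. Condition (T.2) is not assumed in this section.

\begin{corollary}\label{cor:markov}
Under (B.1) and (T.1), $M$ contains an attainable graph with the same adjacencies and self-loops. In particular, if $M$ has no reciprocal edges, then $M$ has a feedback core.
\end{corollary}

\begin{proof}
Take the Rolled Graph of the DAG given by Lemma \ref{lem:order}. It is contained in $M$ by definition. Each edge of $M$ comes from an adjacency in the common skeleton, which by (T.1) also produces an edge of this Rolled Graph.
\end{proof}

\subsection{Series with Self-Loops}

In many applications each variable depends directly on its own past. In this case $M$ can be described completely. A self-loop at $v$ in $M$ means that there is a lag $\ell_v\ge1$ with $(v,t)\approx(v,t+\ell_v)$ for all $t$. Let $N[v]$ consist of $v$ and the nodes adjacent to it in $M$, and let $N_1[v]=\{w:w\bowtie v\}$.

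\begin{theorem}\label{thm:loops}
Assume (B.1) and (T.1), and suppose that every node of $M$ has a self-loop.
\begin{enumerate}
\item[(a)] $u\to v$ is an edge of $M$ if and only if $N[u]\subseteq N[v]$.
\item[(b)] Suppose that the lags $\ell_v$ can be chosen pairwise coprime, for instance all equal to $1$. Then $N[v]=N_1[v]$ for all $v$, and $M$ without its self-loops is the CPDAG of the single observation $\bm X_t$.
\item[(c)] For every $\tau\ge2$, the skeletons of the graphs $M$ that arise in (a) are exactly the graphs with no induced path or cycle on four nodes. Each arises from a Gaussian VAR process.
\end{enumerate}
\end{theorem}

The graphs in (c) are known as trivially perfect graphs, or comparability graphs of forests \cite{wolk}. For proving Theorem \ref{thm:loops}, we need two lemmas, both under its hypotheses. Write $u\Rightarrow v$ if $(u,s)\approx(v,t)$ for some $s<t$. By (T.1), this implies $u\to v$ in $M$.

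\begin{lemma}\label{lem:zip}
Let $u\ne v$.
\begin{enumerate}
\item[(a)] If $(u,s)\approx(v,t)$ and $s\equiv t\pmod{\gcd(\ell_u,\ell_v)}$, then $u$ and $v$ are adjacent in $G_1$.
\item[(b)] If $(u,s)\approx(v,t)$ and $v\not\Rightarrow u$, then $s\equiv t\pmod{\ell_u}$, and $u\bowtie v$.
\item[(c)] $u\bowtie v$ if and only if $u$ and $v$ are adjacent in $G_1$. In particular, $N_1[v]\subseteq N[v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(u,s)\approx(v,t)$ with $s<t$, then Lemma \ref{lem:fill}(b) and the self-loop at $u$ give $(u,s+\ell_u)\approx(v,t)$. Thus the earlier of the two nodes can always be advanced by its own lag.

In (a), the progressions $s,s+\ell_u,\ldots$ and $t,t+\ell_v,\ldots$ have a common term. Advancing the earlier node never takes it beyond this term, so the two times eventually agree. Now apply Lemma \ref{lem:fill}(a).

In (b), the time of $u$ can never exceed that of $v$, since $v\not\Rightarrow u$. Advancing $u$ must therefore reach $t$ exactly. Part (a) then makes $u$ and $v$ adjacent in $G_1$, so $u\bowtie v$.

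In (c), if $u\bowtie v$, then Lemma \ref{lem:fill}(b) gives $(u,\ell_u)\approx(v,\ell_v)$, and (a) applies. The converse is immediate.
\end{proof}

By part (c), adjacency in $G_1$ coincides with marginal dependence. The equivalence classes of such DAGs are well understood \cite{pw,til}, and we include the short argument that we need.

\begin{lemma}\label{lem:cpdag}
For $u\ne v$, some DAG equivalent to $G_1$ contains $u\to v$ if and only if $N_1[u]\subseteq N_1[v]$. In that case $u\to v$ is an edge of $M$.
\end{lemma}

\begin{proof}
If $u\to v$ in a DAG equivalent to $G_1$, then any node that shares an ancestor with $u$ shares one with $v$. Hence $N_1[u]\subseteq N_1[v]$. In particular, adjacent nodes of $G_1$ have nested sets $N_1$.

Conversely, order $V$ by increasing $|N_1[\cdot]|$, breaking ties arbitrarily, and orient the skeleton of $G_1$ accordingly. In an induced path $x-y-z$, the set $N_1[y]$ is contained in neither $N_1[x]$ nor $N_1[z]$, so it strictly contains both. Thus $y$ is a collider on this path both in $G_1$ and in the new DAG, and the two are equivalent. If $N_1[u]\subseteq N_1[v]$, then $u$ and $v$ are adjacent, and we may place $u$ before $v$.

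Finally, replacing the first slice of $G$ by an equivalent DAG preserves acyclicity, the skeleton and the v-structures, by (T.1). This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loops}]
(a) We may assume $u\ne v$. Suppose that $u\to v$ in $M$, so that $(u,s)\to(v,t)$ with $s\le t$ in some DAG equivalent to $G$. Let $w\in N[u]\setminus\{u,v\}$. By Lemma \ref{lem:zip}(b), either $u\Rightarrow w$ or $w\bowtie u$. We show that $w\in N[v]$.

First let $s<t$, so that $u\Rightarrow v$. If $u\Rightarrow w$, apply Lemma \ref{lem:fill}(b) to the two lagged edges leaving $u$. If $w\bowtie u$, apply it to the lagged edge from $u$ to $v$ and the self-loop at $w$.

Next let $s=t$. Comparing common ancestors in the equivalent DAG and using stationarity, we obtain $N_1[u]\subseteq N_1[v]$, and in particular $u\bowtie v$. If $u\Rightarrow w$, apply Lemma \ref{lem:fill}(b) to this lagged edge and the self-loop at $v$. If $w\bowtie u$, then $w\in N_1[v]\subseteq N[v]$.

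Conversely, suppose that $N[u]\subseteq N[v]$. If $u\Rightarrow v$, we are done, so assume $u\not\Rightarrow v$. Since $u$ and $v$ are adjacent in $M$, Lemma \ref{lem:zip}(b) gives $u\bowtie v$. By Lemma \ref{lem:cpdag}, it suffices to show that every $w\in N_1[u]\setminus\{u,v\}$ satisfies $w\bowtie v$. Such a $w$ lies in $N[v]$. If $w\not\Rightarrow v$, Lemma \ref{lem:zip}(b) gives the claim. Otherwise, $(w,0)\approx(v,k)$ for some $k\ge1$. Applying Lemma \ref{lem:fill}(b) to $w\bowtie u$ and to $v\bowtie u$ yields
\[
(v,k)\approx(u,\ell_u)\qquad\text{and}\qquad(v,\ell_v)\approx(u,\ell_u).
\]
As $u\not\Rightarrow v$, Lemma \ref{lem:zip}(b) gives $k\equiv\ell_u\equiv0\pmod{\ell_v}$. Lemma \ref{lem:zip}(a), applied to $(w,0)\approx(v,k)$, now shows that $w\bowtie v$.

(b) By Lemma \ref{lem:zip}(a), distinct nodes that are adjacent in $M$ are adjacent in $G_1$. Hence $N[v]=N_1[v]$. The claim follows from part (a) and Lemma \ref{lem:cpdag}, since $\bm X_t$ is faithful to $G_1$.

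(c) A graph has no induced path or cycle on four nodes exactly when adjacent nodes have nested closed neighborhoods. Necessity therefore follows from (a). Given such a graph, define $R$ by putting $u\to v$ whenever the closed neighborhood of $u$ is contained in that of $v$. Then $R$ is transitive, has all self-loops and has the given skeleton. Two nodes with a common ancestor in $R$ are adjacent, because each lies in the neighborhood of that ancestor. Hence $V$, ordered by neighborhood size, is a feedback core. Theorem \ref{thm:main} provides a Gaussian VAR process with Rolled Graph $R$, and its Rolled Markov Graph has the same skeleton and self-loops.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:loops}(b), suppose that the conditional independence tests are consistent. Then, with probability tending to one, TPC on windows and PC on single observations return the same graph apart from self-loops. This graph is determined by which pairs $X_{tu},X_{tv}$ are marginally dependent.
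\end{corollary}

\section{Application to Common Motifs}

In these examples the window length is arbitrary, and (B.1) and (T.1) are assumed.

\begin{example}[Common driver]
If $u$ has lagged edges to distinct variables $v$ and $w$, then $v$ and $w$ are adjacent in $M$, by Lemma \ref{lem:fill}(b). A common driver that acts with delays thus always produces an edge between its targets.
\end{example}

\begin{example}[Rings, stars and paths]
A directed ring and a star with reciprocal edges are attainable, since a single node forms a feedback core. A ring on at least four nodes with reciprocal edges is not attainable, and neither is a path on at least five nodes with reciprocal edges. In both cases a clique has at most two nodes, and deleting it leaves a reciprocal pair.
\end{example}

\begin{example}[Two series]
Let $p=2$, with a self-loop at each node. If the two nodes are adjacent in $M$, then $N[1]=N[2]$, so $M$ contains both $1\to2$ and $2\to1$. A one-way influence between two such series is never the limit of TPC.
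\end{example}

\begin{example}[The benchmark motif]
The simulations in \cite{bm} use the graph with edges $1\to3$, $2\to3$ and $3\to4$. It is acyclic, and hence attainable. Their recurrent neural network experiment adds a self-loop at every node. A feedback core would then have to contain both $1$ and $4$, which have a common ancestor but are not adjacent. So this graph is not attainable, and by Corollary \ref{cor:markov} it is not a Rolled Markov Graph either. By Theorem \ref{thm:loops}(a), any Rolled Markov Graph on these four nodes that contains it also contains $1\to4$, $2\to4$ and $4\to3$.
\end{example}

\section{Conclusion}

We have shown that the Rolled Graphs compatible with stationarity, faithfulness of a window and causal order are exactly the graphs with a feedback core. Longer windows, nonlinear dynamics and non-Gaussian noise do not enlarge this class. When every variable has a self-loop at lag one, the same assumptions force TPC and PC to have the same limit, up to the self-loops.

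These results describe the scope of the consistency theorem in \cite{bm} and do not contradict it. The restrictions arise from the edges at the start of the window. They do not apply to procedures that read parents only from the last slice, such as \cite{runge}, and we have not analyzed the pruning step of \cite{bs}. Two cases remain open: DAGs with edges that point backward in time, and an exact description of the Rolled Markov Graphs in which some nodes lack self-loops. For the latter, Corollary \ref{cor:markov} gives only a necessary condition.

\appendix

\section{Facts about Two-Slice Gaussian Models}\label{app:gauss}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $f=\operatorname{cov}(X_a,X_b\mid X_K)$. In the linear model of a DAG with free parameters, the unfaithful parameters form a null set \cite[Theorem 3.2]{sgs}. Hence $f$ is a non-zero rational function of $(\eta_1,\eta_2,\phi)$.

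Write the structural equations as $LX=\epsilon$, with $\operatorname{cov}(\epsilon)=\Omega$ diagonal. Let $U$ be the complement of $K$, and let $L_U$ consist of the columns of $L$ indexed by $U$. The conditional covariance of $X_U$ given $X_K$ is $\Gamma=(L_U^\top\Omega^{-1}L_U)^{-1}$. Consider the symmetric matrix
\[
A=\begin{pmatrix}\Omega&L_U\\L_U^\top&0\end{pmatrix},
\]
whose first block is indexed by the equations and whose second block is indexed by the nodes in $U$. The diagonal blocks of $A^{-1}$ are
\[
\Omega^{-1}-\Omega^{-1}L_U\Gamma L_U^\top\Omega^{-1}\qquad\text{and}\qquad-\Gamma.
\]
The first is positive semidefinite and the second is negative definite.

Let $H$ be the value of $A^{-1}$ at $\phi=0$. Entries of $H$ between different slices vanish, and entries within slice $i$ are rational functions of $\eta_i$ alone. For a lagged edge $e$ with tail in $U$, let $x_e$ be the node index of its tail and $y_e$ the equation index of its head. These lie in slices $1$ and $2$, respectively. The parameter $\phi_e$ enters $A$ only through $A_{x_ey_e}=A_{y_ex_e}=-\phi_e$. Call $(x_e,y_e)$ and $(y_e,x_e)$ the two \emph{crossings} of $e$. The Neumann series gives
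\begin{equation}\label{eq:neumann}
-f=\sum_{m\ge0}\ \sum\ \phi_{e_1}\cdots\phi_{e_m}\,H_{ai_1}H_{j_1i_2}\cdots H_{j_mb},
\end{equation}
where the inner sum runs over sequences of crossings $(i_k,j_k)$ of edges $e_k$, and the term for $m=0$ is $H_{ab}$.

Call a sequence a \emph{route} if none of its factors from $H$ vanishes identically. Routes exist because $f\not\equiv0$. Give the lagged edges distinct positive weights. Call a route \emph{optimal} if it has the least length and, subject to this, the least total weight. Any route with the same monomial as an optimal route is itself optimal. We claim that two optimal routes with the same monomial coincide. The coefficient of that monomial in \eqref{eq:neumann} is then a single product of non-zero entries of $H$, which proves the lemma.

Suppose that $P\ne P'$ are optimal routes of length $m$ with the same monomial, and let $k$ be the first position at which they differ. Crossings alternate in direction along a route, starting from the slice of $a$. Hence $P$ and $P'$ cross different edges $e$ and $e'$ at position $k$. We may assume that $e$ is the lighter one. Since the monomials agree, $P'$ crosses $e$ at some position $l>k$.

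If $P'$ crosses $e$ there in the same direction as $P$ does at position $k$, follow $P$ through position $k$ and then $P'$ after position $l$. This is a shorter route, a contradiction.

If the directions are opposite, follow $P$ through position $k$ and then $P'$ from position $l$ onward. The only new factor is $H_{j_kj_k}$, with indices taken from $P$. Since $k<m$, the route $P$ contains the factor $H_{j_ki_{k+1}}\not\equiv0$. Its two indices lie in the same slice, so both are node indices or both are equation indices. Semidefiniteness of the corresponding block gives $H_{j_kj_k}\not\equiv0$, and the new sequence is a route. It is shorter than $P'$ if $l>k+1$. If $l=k+1$, it is $P'$ with one crossing of $e'$ replaced by one of $e$, and so it is lighter. Both cases contradict optimality.
\end{proof}

\section{Facts about the Contemporaneous Order}\label{app:order}

We use the following results on maximal ancestral graphs (MAGs). The d-separations of a DAG among a subset of its nodes are represented by a MAG on that subset. Two nodes are adjacent in it if no subset of the other retained nodes d-separates them. An edge has an arrowhead at $c$ exactly when $c$ is not an ancestor of its other end in the DAG \cite{rs}. Markov equivalent MAGs share their skeleton and unshielded colliders \cite[Proposition 1]{zs}. Finally, every MAG with only directed and bidirected edges has an equivalent MAG of the same kind that retains all its directed edges, and whose bidirected edges occur in every equivalent MAG \cite[Proposition 2]{zs}.

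\begin{proof}[Proof of Lemma \ref{lem:order}]
Call a DAG on the first $k$ slices a \emph{$k$-graph} if it satisfies (T.1) and $(\bm X_1,\ldots,\bm X_k)$ is faithful to it. We claim that for every $k$-graph $D$ with $2\le k\le\tau$, there is a $(k-1)$-graph $D'$ that contains $a-1\to b-1$ whenever $a\to b$ is a contemporaneous edge of $D$ outside the first slice.

Let $\mathcal A$ be the MAG of $D$ on slices $2,\ldots,k$, shifted back by one step. It contains the shifts of the edges of $D$ among these slices as directed edges, and each of its lagged edges has an arrowhead at the later end. By stationarity, $\mathcal A$ is equivalent to the DAG $G_{k-1}$, which has no bidirected edge. The last result quoted above therefore gives an equivalent DAG $J$ that retains all directed edges of $\mathcal A$.

Define $D'$ on the common skeleton by orienting contemporaneous edges as in $J$ and lagged edges forward. This graph is acyclic. A v-structure of $G_{k-1}$ is also one of $J$, and its lagged edges point forward, so it is a v-structure of $D'$. Conversely, every edge $a\to c$ of $D'$ has an arrowhead at $c$ in $\mathcal A$. For a lagged edge this was noted above, and for a contemporaneous edge the alternative would put $c\to a$ in $\mathcal A$ and hence in $J$. So a v-structure of $D'$ is an unshielded collider of $\mathcal A$, and thus a v-structure of $G_{k-1}$. Hence $D'$ is equivalent to $G_{k-1}$, which proves the claim.

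Starting from $D^{(\tau)}=G$, apply the claim repeatedly to obtain $k$-graphs $D^{(k)}$ for $k=\tau-1,\ldots,1$. Let $G^*$ give each node at time $k$ the parents that it has in $D^{(k)}$. Then $G^*$ is a DAG that satisfies (T.1). Since $D^{(k)}$ is equivalent to $G_k$, the graphs $G^*$ and $G$ have the same adjacencies with later end at time $k$, and the same v-structures with collider at time $k$. They are therefore equivalent. Every contemporaneous edge $(u,k)\to(v,k)$ of $G^*$ shifts back to an edge $u\to v$ of $D^{(1)}$, so a topological order of $D^{(1)}$ gives (T.2).
\end{proof}

\end{document}
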